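# On Methods for Entropy Maximization and Matrix Scaling without a Positive Solution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Elfving proved that Gauss-Seidel and Jacobi type methods for entropy maximization converge locally at the rate of their linear counterparts, provided the constraints have a positive solution. We treat problems that are merely feasible, assuming only that every constraint involves a variable which is positive at the solution. This holds, e.g., if no right-hand side is zero. For a constant iteration parameter in Elfving's range, the solution remains a point of attraction. If it has zero components, $k$ times the error after $k$ sweeps tends to a nonzero limit, and we determine the limiting constants for the residual and the entropy error.

We then show that lengthening a single sweep, placed among sweeps of a globally convergent method, restores the linear rate. For a fixed problem and any fixed starting point, accuracy $\epsilon$ is reached in at most $(1/\ln(1/\sigma)+o(1))\ln(1/\epsilon)$ sweeps as $\epsilon\to0$. Here $\sigma$ is Elfving's convergence factor for the problem with the vanishing variables deleted. The position and length of the long sweep depend only on $\epsilon$. In particular, for a matrix that can be scaled only in the limit, one overrelaxed row normalization reduces the number of Sinkhorn sweeps from order $1/\epsilon$ to $O(\ln(1/\epsilon))$.

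## 1. INTRODUCTION

Our subject is the iterative solution of

$$\min_x\ E(x)=\sum_{j=1}^n x_j\ln\frac{x_j}{u_j}\qquad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix, $u>0$, and the feasible set $F$ is nonempty. Let $x^*$ be the unique solution, $J=\{j: x_j^*>0\}$, and $Z$ the set of the remaining indices. We split the columns of $A$ accordingly into $A_J$ and $A_Z$, and write $R(\cdot)$ for the range of a matrix. All iterates will have the form

$$x_j(\beta)=u_j\exp\left[(A^T\beta)_j-1\right],\qquad \beta\in\mathbb R^m. \tag{1.2}$$

The following facts are standard.

**LEMMA 1.** *(i) If $y\ge0$ and $A_Zy\in R(A_J)$, then $y=0$. (ii) Some $v$ satisfies $A_J^Tv=0$ and $A_Z^Tv<0$. (iii) $x_J^*=x_J(\beta^*)$ for some $\beta^*$.*

*Proof.* Suppose $A_Zy=A_Jp$ with $0\le y\ne0$. Then $(x_J^*-tp,\,ty)$ is feasible for small $t>0$, and along this segment $E$ has derivative $-\infty$ at $t=0$, a contradiction. Part (ii) follows from (i) by Gordan's theorem of the alternative. Part (iii) is the Lagrange condition in the variables $x_J$. ■

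Elfving [9] analyzed the case $Z=\emptyset$. He showed that the nonlinear SOR method converges locally for $0<\omega<2$, with the factor $\sigma$ of linear SOR for the matrix $A\operatorname{diag}(x^*)A^T$. He gave corresponding results for MART and the Jacobi methods, and found the best $\omega$ for matrix scaling. A general problem is brought to his setting by deleting the columns in $Z$, and we call the result the *reduced problem*.

The set $Z$, however, is not among the data, and it has a strong effect on the iteration. For Sinkhorn's method with $Z\ne\emptyset$, Wang [19] recently proved the rate $O(1/k)$, which is sharp. We extend Elfving's theory to this situation for general $A$, and show how his factor $\sigma$ can be recovered without finding $Z$.

**REMARK.** Throughout we assume that

$$\text{no row of }A_J\text{ is zero.} \tag{1.3}$$

This is automatic if all $b_i\ne0$. It can always be arranged without knowing $J$: adjoin a variable $x_0$ and the equation $x_0=1$, and add this equation to each row with $b_i=0$. The results then apply to the enlarged system.

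Section 2 describes the methods and reviews earlier work. In Sec. 3 we prove local convergence for constant parameters and find the exact asymptotic rate when $Z\ne\emptyset$ (Theorem 1). In Sec. 4 this is used to recover the factor $\sigma$ with one long sweep, for a prescribed accuracy tending to zero (Theorem 2 and Corollary 1). We also give a monotone variant which needs no prescribed accuracy and has error $O(\exp(-c\sqrt k))$. Sections 5 and 6 treat matrix scaling and balancing. As in [9], the results are asymptotic statements about a fixed problem, in exact arithmetic.

## 2. THE ALGORITHMS

Put $I(p,x)=\sum_j\left[p_j\ln(p_j/x_j)-p_j+x_j\right]$ and $\Phi(\beta)=\sum_jx_j(\beta)-b^T\beta$. By (1.2),

$$I(p,x(\beta))=E(p)+\Phi(\beta)\qquad\text{for all }p\in F. \tag{2.1}$$

With $x=x(\beta)$ we associate

$$\Delta=I(x^*,x),\qquad h=Ax-b,\qquad r=\|x-x^*\|,\qquad z=x_Z,\qquad s=\|z\|_1.$$

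Thus $\Delta$ differs from $\Phi$ by a constant, and its gradient is $h$. Further, $\Delta=I(x_J^*,x_J)+s$, and $\Delta\to0$ if and only if $r\to0$. The letters $c,C$ denote positive constants, not always the same, which are independent of the starting point. From the form of $I$,

$$\|x\|_1+\max_{j\in J}|\ln x_j|\le C(1+\Delta). \tag{2.2}$$

By (1.3) and (2.2), $\Delta$ is strictly convex and coercive in each single variable $\beta_i$. Hence exactly one increment $\hat\lambda_i$ of $\beta_i$ makes $h_i$ vanish. We call it the *exact step*. The three rules of [9] for the increment of $\beta_i$ are

$$\lambda_i=\omega\hat\lambda_i,\qquad \lambda_i=\omega\ln\frac{b_i}{(Ax)_i},\qquad \lambda_i=-\omega h_i, \tag{2.3a,b,c}$$

where $\omega>0$, and where (2.3b) requires $A\ge0$. A *sweep* applies a rule to all rows, either in succession (Gauss-Seidel) or simultaneously (Jacobi). It takes $\beta^k$ to $\beta^{k+1}=\beta^k+\lambda^k$, and $\lambda^k$ is called its *correction*. The Gauss-Seidel forms of (2.3a) and (2.3b) are nonlinear SOR and MART.

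Let $H=A\operatorname{diag}(x^*)A^T$, with strictly lower triangular part $L$. By (1.3), $H_{ii}>0$. Put $\omega_i=\omega$, $\omega H_{ii}/b_i$, $\omega H_{ii}$ for the three rules respectively, and

$$M=\operatorname{diag}(H_{ii}/\omega_i)+L\quad\text{(Gauss-Seidel)},\qquad M=\operatorname{diag}(H_{ii}/\omega_i)\quad\text{(Jacobi)}.$$

Near $x^*$ each rule gives $\lambda_i=-(\omega_i/H_{ii})h_i(1+O(r))$ at the point where it is applied. In a Gauss-Seidel sweep, by induction on $i$, the earlier increments are $O(\|h\|)=O(r)$ and have changed $h_i$ by $(L\lambda)_i+O(r\|h\|)$. In all cases, therefore,

$$M\lambda=-h+O(r\|h\|), \tag{2.4}$$

with $h$ and $r$ taken at the start of the sweep.

A method is called *admissible* if $M+M^T-H$ is positive definite. Its *factor* $\sigma$ is the largest modulus of an eigenvalue other than $1$ of

$$T=I-M^{-1}H.$$

Since $H$ involves only the columns in $J$, this is Elfving's convergence factor for the reduced problem. For Gauss-Seidel methods admissibility means $0<\omega_i<2$ for all $i$, which is his condition [9, (3.9)]. For Jacobi methods it means $\sigma<1$.

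By a *basic sweep* we mean one of two fixed choices: rule (2.3a) in Gauss-Seidel form with $\omega=1$, or in Jacobi form with $\omega=1/m$. Both are admissible, the second because $m\operatorname{diag}(H_{ii})-H$ is positive semidefinite.

**LEMMA 2.** *For every $\beta$, the correction $\lambda$ of a basic sweep satisfies*

$$\|\lambda\|\le C(1+\Delta),\qquad \Delta(\beta)-\Delta(\beta+\lambda)\ge\frac{c\|h\|^2}{1+\Delta}. \tag{2.5}$$

*If each step of a sequence $\beta^k$ lowers $\Delta$ at least as much as a basic sweep would, then $x^k\to x^*$.*

*Proof.* An exact step from $x$ to $x'$ lowers $\Delta$ by $I(x',x)$. It changes some $\ln x_j$, $j\in J$, by $a_{ij}\hat\lambda_i$ with $a_{ij}\ne0$, so (2.2) gives $|\hat\lambda_i|\le C(1+\Delta)$. From $I(x',x)\ge\sum_j\big(\sqrt{x_j'}-\sqrt{x_j}\big)^2$ and Cauchy's inequality,

$$\|x'-x\|_1^2\le2(\|x'\|_1+\|x\|_1)I(x',x)\le C(1+\Delta)I(x',x).$$

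The $i$th residual vanishes after the $i$th exact step. Hence $\|h\|^2$ is at most $C(1+\Delta)$ times the sum of the decreases in the $m$ exact steps. A Gauss-Seidel sweep gains this sum. A Jacobi sweep gains at least $1/m$ of it, by convexity. This proves (2.5).

For the stated sequences, $x^k$ is bounded and $h^k\to0$, so a subsequence tends to some $p\in F$. By (2.1), $\Delta_k\le I(p,x^k)$, and the right-hand side tends to zero along that subsequence. Since $\Delta_k$ is monotone, $\Delta_k\to0$. ■

We close the section with some comments on earlier work. The convergence argument in Lemma 2 is that of Bregman [4] and Csiszár [8]. Overrelaxed matrix scaling has been studied further by Thibault et al. [17] and Lehmann et al. [12], and a momentum method by Chen and Xu [6]. Their linear rates concern the case $Z=\emptyset$. Peyré [13] obtains the rate $O(1/k)$ for general constraints in two blocks, under a bound on the dual iterates which excludes $Z\ne\emptyset$.

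For Sinkhorn's method with $Z\ne\emptyset$, the lower bound of order $1/k$ is due to Qu et al. [14]. Wang proved the upper bounds $O(k^{-1}\ln k)$ [18] and $O(1/k)$ [19]. His bounds, unlike ours, are explicit for finite $k$. A polylogarithmic dependence on $1/\epsilon$ is known for Newton type methods [1, 7], which solve linear systems, and can also be had by first determining $Z$. The schemes below do neither.

Several ideas come from other fields. Gradient descent for logistic regression is known to drift like $\ln k$ along a direction of maximal margin (Soudry et al. [15], Ji and Telgarsky [10]). The vector $w$ below is an analogue of that direction for a nonsymmetric $M$. We find it with Volterra's Lyapunov function, whose connection with complementarity problems is due to Takeuchi and Adachi [16]. That large steps can accelerate gradient methods is also known; see Altschuler and Parrilo [2] and, for separable logistic regression, Axiotis and Sviridenko [3].

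## 3. RATE OF CONVERGENCE FOR A CONSTANT PARAMETER

Fix an admissible method. Then $M+M^T$ is positive definite. Put

$$\mathcal N=\{v:A_J^Tv=0\},\qquad \mathcal R=M^{-1}R(H).$$

Note that $\mathcal N$ is the nullspace of $H$, and $\mathcal N^\perp=R(H)=R(A_J)$.

**LEMMA 3.** *We have $\mathbb R^m=\mathcal N\oplus\mathcal R$. The matrix $T$ is the identity on $\mathcal N$ and maps $\mathcal R$ into itself. On $\mathcal R$ it has spectral radius $\sigma$, and for some $q\in[\frac12,1)$*

$$|T\xi|\le q|\xi|,\qquad\text{where }|\xi|=(\xi^TH\xi)^{1/2}.$$

*Let $\Pi$ be the projection onto $\mathcal N$ along $\mathcal R$, and put $K=\Pi M^{-1}$ and $W=A_Z^TKA_Z$. Then $Kg$ is the unique $v\in\mathcal N$ with $Mv-g\perp\mathcal N$. Moreover,*

$$y^TWy\ge c\|KA_Zy\|^2\quad\text{for all }y,\qquad y^TWy\ge c\|y\|_1^2\quad\text{for }y\ge0. \tag{3.1}$$

*Proof.* If $v\in\mathcal N\cap\mathcal R$, then $v^TMv=0$, so $v=0$. The dimensions add up to $m$, and the invariance statements are immediate. With $p=M^{-1}H\xi$,

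$$|\xi|^2-|T\xi|^2=p^T(M+M^T-H)p,$$

which is positive for $0\ne\xi\in\mathcal R$. This gives $q$, and shows that the eigenvalues of $T$ on $\mathcal R$ are those different from $1$.

The description of $Kg$ restates the decomposition of $M^{-1}g$. It implies $g^TKg=(Kg)^TM(Kg)$, and hence the first inequality in (3.1). It also shows that $KA_Zy=0$ only if $A_Zy\in R(A_J)$. The second inequality now follows from Lemma 1(i) by homogeneity and compactness. ■

Define $\xi=(I-\Pi)(\beta-\beta^*)$, so that $\ln(x_J/x_J^*)=A_J^T\xi$ componentwise. Let $d=(I-\Pi)\lambda$ be the change of $\xi$ in a sweep. A superscript $+$ marks a quantity after one sweep.

**LEMMA 4.** *There is an $\eta_0>0$ such that the following holds whenever $\Delta\le\eta_0$. The quantities $r$, $|\xi|+s$, $\|h\|$ and $\|\lambda\|$ are within constant factors of each other, and*

$$cr^2\le\Delta\le Cr,\qquad \Delta^+\le\Delta-c\Delta^2. \tag{3.2}$$

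*Further, with $B=-(I-\Pi)M^{-1}A_Z$,*

$$\xi^+=T\xi+Bz+O(r^2),\qquad \lambda=-KA_Zz+d+O(r^2), \tag{3.3}$$

$$|\xi^+|\le q|\xi|+C\Delta,\qquad |d^+|\le q|d|+Cr^2. \tag{3.4}$$

*Proof.* The map $A_J^T$ is injective on $\mathcal R$. So near $x^*$, $r$ is comparable with $|\xi|+s$, and $\Delta$ with $|\xi|^2+s$. This gives the first part of (3.2). Next,

$$h=H\xi+A_Zz+O(|\xi|^2). \tag{3.5}$$

By Lemma 1(i), $H\xi+A_Zz$ vanishes only at the origin of the closed cone $\{\xi\in\mathcal R,\ z\ge0\}$. Thus $\|h\|$ is comparable with $|\xi|+s$, and by (2.4) so is $\|\lambda\|$. Taylor's formula and (2.4) give

$$\Delta^+-\Delta=h^T\lambda+\tfrac12\lambda^TH\lambda+O(r^3)=-\tfrac12\lambda^T(M+M^T-H)\lambda+O(r^3)\le-cr^2,$$

which completes (3.2).

By (2.4) and (3.5), $\lambda=-M^{-1}(H\xi+A_Zz)+O(r^2)$. Applying $I-\Pi$ and $\Pi$ we obtain (3.3). The first inequality in (3.4) follows because $s+r^2\le C\Delta$. Finally, $r^+=O(r)$ and $z^+-z=O(s\|\lambda\|)=O(r^2)$. Subtracting the first relation in (3.3) from the same relation one sweep later gives $d^+=Td+O(r^2)$. ■

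Suppose that $Z\ne\emptyset$, and let $\mathbf 1$ be the vector of ones. By Lemma 1(ii) the polyhedron

$$\mathcal C=\{v\in\mathcal N: A_Z^Tv\le-\mathbf 1\}$$

is nonempty. Stampacchia's theorem [11, Chapter II, Theorem 2.1] states that a variational inequality for a coercive bilinear form on a nonempty closed convex set has exactly one solution. Hence there is a unique $w$ such that

$$w\in\mathcal C,\qquad (v-w)^TMw\ge0\quad\text{for all }v\in\mathcal C. \tag{3.6}$$

Clearly $w\ne0$.

**THEOREM 1.** *Assume $F\ne\emptyset$ and (1.3), and consider an admissible method.*

*(i) If $\Delta_0\le\eta_0$, then $\Delta_k$ is nonincreasing and $\Delta_k\le C/k$. Thus $x^*$ attracts all nearby starting vectors of the form (1.2).*

*(ii) Every sequence of iterates converging to $x^*$ satisfies $A_J^T\lambda^k=O(k^{-2})$.*

*(iii) If $Z\ne\emptyset$, then for every such sequence $k(x^k-x^*)$ has a nonzero limit, and*

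$$k\lambda^k\to w,\qquad k(Ax^k-b)\to-Mw,\qquad k\,I(x^*,x^k)\to w^TMw>0. \tag{3.7}$$

*Proof.* Part (i) follows from (3.2), which gives $1/\Delta_{k+1}\ge1/\Delta_k+c$ unless $\Delta_{k+1}=0$.

For a convergent sequence we thus have $s_k\le\Delta_k=O(1/k)$. The first inequality in (3.4) gives $|\xi^k|=O(1/k)$, so $r_k=O(1/k)$. The second then gives $d^k=O(k^{-2})$. Since $A_J^T\lambda=A_J^Td$, (ii) follows.

Now let $Z\ne\emptyset$ and put $y^k=kz^k$. This sequence is bounded, and by (3.3)

$$k\lambda^k=-KA_Zy^k+O(1/k). \tag{3.8}$$

As $\ln z^{k+1}-\ln z^k=A_Z^T\lambda^k$, we arrive at the Lotka-Volterra recursion

$$\ln y^{k+1}-\ln y^k=\frac1k(\mathbf 1-Wy^k)+O(k^{-2}). \tag{3.9}$$

By (3.6), $w$ minimizes the linear function $v^TMw$ over $v\in\mathcal C$. The multipliers of this linear program are the vectors $y\ge0$ with $Mw+A_Zy\perp\mathcal N$ and $y^T(A_Z^Tw+\mathbf 1)=0$. By Lemma 3, they form the nonempty set

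$$Y=\{y\ge0:\ KA_Zy=-w,\ \ y^Tg=0\},\qquad\text{where } g=-A_Z^Tw-\mathbf 1\ge0.$$

Every $y\in Y$ satisfies $Wy=\mathbf 1+g$. Fix such a $y$ and put $V_k=I(y,y^k)\ge0$. From (3.9) and the boundedness of $y^k$,

$$V_{k+1}-V_k=\frac1k(y^k-y)^T(\mathbf 1-Wy^k)+O(k^{-2})=-\frac{\psi_k}{k}+O(k^{-2}),$$

where

$$\psi_k=(y^k-y)^TW(y^k-y)+g^Ty^k\ge0.$$

Consequently $V_k$ converges and $\sum\psi_k/k<\infty$. There is therefore a subsequence along which $\psi_k\to0$ and $y^k$ tends to some $\bar y$. Both terms of $\psi_k$ are nonnegative, so (3.1) shows that $\bar y\in Y$.

We may now repeat the argument with $y=\bar y$. The convergent sequence $I(\bar y,y^k)$ tends to zero along the subsequence, so its limit is zero. Hence $y^k\to\bar y$.

The first limit in (3.7) follows from (3.8), and the second from (2.4). For the third, $\Delta_k=s_k+O(k^{-2})$ gives

$$k\Delta_k\to\mathbf 1^T\bar y=\bar y^TW\bar y=w^TMw>0.$$

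In particular $\bar y\ne0$. By (3.5), $kH\xi^k$ converges. Hence so do $k\xi^k$ and $k(x_J^k-x_J^*)$. ■

**REMARK.** The limits (3.7) do not depend on the starting point. For the Gauss-Seidel methods, $Hw=0$ gives

$$w^TMw=\sum_i\frac{2-\omega_i}{2\omega_i}H_{ii}w_i^2 .$$

When $Z\ne\emptyset$, every convergent run with an admissible constant parameter needs of the order of $1/\epsilon$ sweeps to reach accuracy $\epsilon$.

## 4. LONG SWEEPS

Theorem 1 exhibits two scales in the correction $\lambda^k$. It lowers the logarithm of every vanishing variable by at least $(1-o(1))/k$, while it changes the logarithms of the other variables by only $O(k^{-2})$. It can therefore be multiplied by about $k^2$ with little harm.

Starting from any $\beta^0$, perform

1. $N$ basic sweeps;
2. one *long sweep* $\beta^{N+1}=\beta^N+\Omega\lambda^N$, where $\lambda^N$ is the basic correction;
3. $\lceil\sqrt N\rceil$ basic sweeps;
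4. sweeps of an admissible method, e.g. nonlinear SOR with any $\omega\in(0,2)$.

If the basic sweeps are of Jacobi type, stage 2 is an ordinary sweep with $\omega=\Omega/m$.

**THEOREM 2.** *Assume $F\ne\emptyset$ and (1.3). Let $\sigma$ be the factor of the method in stage 4, and let $\Omega=\Omega(N)$ satisfy*

$$N^2\le\Omega=o(N^2\ln N).$$

*Fix $\beta^0$, $\sigma'\in(\sigma,1)$ and $\vartheta\in(0,1)$. Then for all sufficiently large $N$ and all $j\ge0$, the iterate $x$ obtained after $j$ sweeps of stage 4 satisfies*

$$\|x-x^*\|\le(\sigma')^j+\exp(-\vartheta\Omega/N). \tag{4.1}$$

*Proof.* Let $\mathcal R$, $T$, $\xi$ and $\eta_0$ refer to the method in stage 4. Choose a norm $\|\cdot\|_*$ on $\mathcal R$ with $\|T\|_*<\sigma'$, scaled so that $r\le\|\xi\|_*+Cs$ near $x^*$. By (3.3) there is an $\eta\in(0,\eta_0]$ such that

$$\Delta\le\eta\quad\Longrightarrow\quad\|\xi\|_*\le1\quad\text{and}\quad\|\xi^+\|_*\le\sigma'\|\xi\|_*+Cs. \tag{4.2}$$

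Fix $\vartheta'\in(\vartheta,1)$ and put $\delta=\exp(-\vartheta'\Omega/N)$.

*Stages 1 and 2.* By Lemma 2 the sequence of basic sweeps from $\beta^0$ converges to $x^*$, so Theorem 1 applies to it. Since $A_Z^Tw\le-\mathbf 1$ for the vector $w$ of the basic method, after the long sweep we have

$$\ln x_J=O(\Omega/N^2)=o(\ln N),\qquad \ln x_Z\le-(1-o(1))\,\Omega/N.$$

Hence at this point $P=1+\Delta$ satisfies $P=N^{o(1)}$. Since $\Omega/N\ge N$, we also have for large $N$

$$s\le\delta\qquad\text{whenever }\|\beta-\beta^{N+1}\|\le N^{4/5}. \tag{4.3}$$

If $Z=\emptyset$, then $s=0$ and (4.3) is trivial.

*Stage 3.* By Lemma 2, $1+\Delta\le P$ throughout this stage, and $\beta$ moves a total distance $O(P\sqrt N)=o(N^{4/5})$. So $s\le\delta$ throughout. For every $\beta$,

$$\Delta-s=I(x_J^*,x_J)\le(x_J-x_J^*)^TA_J^T\xi=\xi^T(h-A_Zz).$$

By (2.2), $\|\xi\|\le C(1+\Delta)$, and therefore

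$$\frac{\Delta}{1+\Delta}\le C(\|h\|+s).$$

As $\delta\to0$, the norm $\|h\|$ is bounded below by a positive constant as long as $\Delta>\eta$. By (2.5), each such sweep lowers $\Delta$ by at least $c/P$. But $c\sqrt N/P>P$ for large $N$. Thus $\Delta\le\eta$ at the end of stage 3.

*Stage 4.* Number the iterates of this stage by $j$. By Theorem 1(i) and Lemma 4, $\Delta_j$ is nonincreasing and $\|\lambda^j\|\le C/\sqrt{j+1}$. During the first $j_1=\lceil N^{3/2}\rceil$ sweeps, $\beta$ therefore moves a distance $O(N^{3/4})$. By (4.3), $s_j\le\delta$ for $j\le j_1$, and (4.2) gives

$$r_j\le(\sigma')^j+O(\delta) \tag{4.4}$$

for these $j$.

Since $\Omega/N=o(N\ln N)$, we have $(\sigma')^{j_1}\le\delta$ for large $N$. Then $\Delta_{j_1}=O(\delta)$ by (3.2), and $s_j\le\Delta_j=O(\delta)$ for all later $j$. So (4.2) yields (4.4) uniformly for all $j\ge0$. As $\vartheta'>\vartheta$, (4.1) follows. ■

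**COROLLARY 1.** *Assume $F\ne\emptyset$ and (1.3), and fix $\beta^0$. For small $\epsilon>0$ put*

$$\Lambda=\ln(1/\epsilon),\qquad N=\left\lceil\Lambda/\sqrt{\ln\Lambda}\,\right\rceil,\qquad\Omega=2N\Lambda.$$

*As $\epsilon\to0$, the scheme reaches and keeps $\|x-x^*\|\le\epsilon$ after a total of at most*

$$\left(\frac1{\ln(1/\sigma)}+o(1)\right)\ln\frac1\epsilon \tag{4.5}$$

*sweeps. For $\sigma=0$ the fraction is read as zero.*

*Proof.* For small $\epsilon$ we have $1\le\Omega/N^2\le2\sqrt{\ln\Lambda}=o(\ln N)$. With $\vartheta=3/4$, the last term in (4.1) is $\epsilon^{3/2}\le\epsilon/2$. The first term is at most $\epsilon/2$ once $j\ge(\Lambda+\ln2)/\ln(1/\sigma')$. Stages 1–3 take $o(\Lambda)$ sweeps, and $\sigma'>\sigma$ is arbitrary. ■

The count (4.5) is the one that Elfving's theorem gives for the reduced problem and a good starting vector. Here neither is required. How small $\epsilon$ must be does depend on the problem and on $\beta^0$.

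The long sweep may increase $\Delta$, and it is chosen with a final accuracy in mind. The next scheme avoids both features, at the price of a weaker bound. On average it needs less than one extra evaluation of $\Phi$ per sweep.

**THEOREM 3.** *Assume $F\ne\emptyset$ and (1.3). Perform basic sweeps, but for $k=\ell^2$, $\ell=1,2,\dots$, multiply $\lambda^k$ by the number $\Omega\in\{1,2,4,\dots,2^\ell\}$ that gives the least value of $\Phi$. Then $\Delta_k$ is nonincreasing, and for every $\beta^0$*

$$\|x^k-x^*\|=O\big(\exp(-c\sqrt k)\big),$$

*with $c>0$ independent of $\beta^0$.*

*Proof.* By Lemma 2, $\Delta_k$ decreases to zero. We use the notation of Sec. 3 for the basic method. Let $\ell$ be large, and let $\delta=\delta_\ell$ be the value of $\Delta$ just after the search at $k=(\ell-1)^2$. There follow $2\ell-2$ basic sweeps.

Suppose that $\delta\ge q^\ell$. By the first inequality in (3.4), $r=O(\delta)$ once $\ell-1$ of these sweeps have been made. By the second, $d=O(\delta^2)$ after the remaining $\ell-1$. Thus at $k=\ell^2$,

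$$\xi=O(\delta),\qquad d=O(\delta^2),\qquad\lambda=-KA_Zz+O(\delta^2),\qquad\Delta=s+O(\delta^2).$$

If $s\le\delta/2$, then $\delta_{\ell+1}\le2\delta/3$.

Otherwise, for a fixed $\tau\in(0,\frac12]$, take the power of two with $\tau/2<\Omega s\le\tau$. It is among the candidates, since $s\le\tau$ and $\Omega\le1/\delta\le2^\ell$. After this step $\xi$ is still $O(\delta)$, so the variables in $J$ contribute $O(\delta^2)$ to $\Delta$. By (3.1), those in $Z$ contribute

$$\sum_{j\in Z}z_j\exp\left[-\Omega(Wz)_j+O(\delta)\right]\le s-\Omega z^TWz+C\tau^2s+O(\delta^2)\le(1-c\tau+C\tau^2)s+O(\delta^2).$$

Choose $\tau$ so small that the last bracket is less than $1$, and recall that $s\le\delta$.

Including the case $\delta<q^\ell$, we have shown that $\delta_{\ell+1}\le\max\{q^\ell,\kappa\delta_\ell\}$ for large $\ell$, with $\kappa<1$ independent of $\beta^0$. Hence $\delta_\ell=O(\max\{q,\kappa\}^\ell)$, and (3.2) completes the proof. ■

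## 5. MATRIX SCALING

Let $U\ge0$ be a matrix, and prescribe positive row sums $b_i'$ and column sums $b_j''$. The variables of (1.1) correspond to the nonzero entries of $U$, and the vectors (1.2) are the diagonal scalings of $U$. We assume feasibility. Condition (1.3) then holds, and $Z\ne\emptyset$ means that the prescribed sums can be approached by scalings but not attained.

We take the row constraints first and the column constraints second. Rules (2.3a) and (2.3b) coincide, and the Gauss-Seidel method with $\omega=1$ is Sinkhorn's.

Number the connected components of the bipartite graph of $x^*$ by $\alpha$. Let $\alpha'(i)$ and $\alpha''(j)$ be the components of row $i$ and column $j$, and let $\mu_\alpha$ be the sum of the $b_i'$ in component $\alpha$. Let $t$ solve

$$\min_t\sum_\alpha\mu_\alpha t_\alpha^2\qquad\text{subject to}\quad t_{\alpha''(j)}-t_{\alpha'(i)}\ge1\quad\text{for }(i,j)\in Z. \tag{5.1}$$

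**COROLLARY 2.** *Let $Z\ne\emptyset$ and $0<\omega<2$. Whenever the iterates converge to $x^*$, and in particular from every starting point if $\omega=1$,*

$$k\,I(x^*,x^k)\to\frac{2-\omega}{\omega}\sum_\alpha\mu_\alpha t_\alpha^2,\qquad k\|Ax^k-b\|_1\to\frac{1+|\omega-1|}{\omega}\sum_\alpha\mu_\alpha|t_\alpha|. \tag{5.2}$$

*Proof.* A vector $w\in\mathcal N$ takes a value $t_\alpha$ on the rows of component $\alpha$, and the value $-t_\alpha$ on its columns. It lies in $\mathcal C$ exactly when the constraints in (5.1) hold. The row and column entries of $Mw$ are

$$\omega^{-1}b_i't_{\alpha'(i)}\qquad\text{and}\qquad(1-\omega^{-1})b_j''t_{\alpha''(j)}.$$

If $v\in\mathcal N$ has the values $\tilde t_\alpha$, it follows that

$$v^TMw=\frac{2-\omega}{\omega}\sum_\alpha\mu_\alpha\tilde t_\alpha t_\alpha.$$

Thus (3.6) is the optimality condition for (5.1), and (3.7) becomes (5.2). ■

**REMARK.** These limits depend on $U$ only through its zero pattern. For a full upper triangular matrix of order $p\ge2$ and unit sums, $t_i=i-(p+1)/2$. The two sums in (5.2) are then $p(p^2-1)/12$ and $\lfloor p^2/4\rfloor$. Note also that the second limit is the same for all $\omega\in[1,2)$, so constant overrelaxation does not improve the residual asymptotically.

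Let $X^*$ be $x^*$ arranged as a matrix. Define $\Psi\in(0,\pi/2]$ by letting $\cos\Psi$ be the largest singular value below $1$ of

$$\operatorname{diag}(b')^{-1/2}X^*\operatorname{diag}(b'')^{-1/2},$$

or zero if there is none. The singular value decomposition splits $T$ into blocks of order two, and possibly scalar blocks $1-\omega$. The eigenvalues $\nu$ of the block for a singular value $\gamma$ satisfy Young's relation $(\nu+\omega-1)^2=\omega^2\gamma^2\nu$ [20]. As in [9, Lemma 5], this gives

$$\sigma=\cos^2\Psi\quad\text{for }\omega=1,\qquad\sigma=\frac{1-\sin\Psi}{1+\sin\Psi}\quad\text{for }\omega=\frac2{1+\sin\Psi}. \tag{5.3}$$

**COROLLARY 3.** *For a feasible scaling problem, take Sinkhorn sweeps as the basic sweeps. Theorem 2 and Corollary 1 remain true if stage 2 consists of one row normalization with parameter $\omega=\Omega$, followed by an ordinary column normalization. In particular they hold with either factor in (5.3).*

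*Proof.* The row constraints involve disjoint sets of variables. So the row normalization with parameter $\Omega$ gives the same row multipliers as the long sweep. The outcome of a column normalization does not depend on the previous column multipliers. The modified stage 2 therefore equals the long sweep followed by exact steps for all columns. These steps do not increase $\Delta$, and they move $\beta$ by $O(P)$, as in the proof of Lemma 2. The proof of Theorem 2 is otherwise unchanged. ■

For example, run Sinkhorn's method for $2N$ sweeps, and raise the row factors of sweep $N+1$ to the power $N^2$. For large $N$ the final error is at most $\exp(-cN)$. Without this one change it has exact order $1/N$ when $Z\ne\emptyset$.

The smallest case can be followed by hand. Take $U=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and unit sums, and let $\rho=x_{12}/x_{22}$ after a column normalization. A row normalization with parameter $\omega$, followed by an ordinary column normalization, gives

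$$\rho^+=\frac{\rho}{(1+2\rho)^{\omega}}.$$

For $\omega=1$, $1/\rho$ grows by $2$ in each sweep, in agreement with (5.2). After $N$ such sweeps, the value $\omega=N^2$ multiplies $\rho$ by $\exp(-N+O(1))$.

## 6. BALANCING OF REDUCIBLE MATRICES

In the balancing problem the variables are the arcs $(i,j)$, $i\ne j$, of the graph of a square matrix. Here $x_{ij}=u_{ij}\exp(\beta_i-\beta_j-1)$ and $b=0$. Nonlinear SOR with $\omega=1$ is Osborne's method. The irreducible case is treated in [9, Sec. 6], and worst-case bounds for it are given by Cai, Altschuler and Diakonikolas [5].

The feasible vectors are the nonnegative circulations, so $Z$ consists of the arcs between different strongly connected components. Condition (1.3) says that every component has at least two vertices. Let $\alpha'(i)=\alpha''(i)$ be the component of vertex $i$, and let $\mu_\alpha$ be the sum of $x^*$ over the arcs of component $\alpha$. Let $t$ again solve (5.1).

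**COROLLARY 4.** *Suppose that every strongly connected component has at least two vertices and that $Z\ne\emptyset$. For $0<\omega<2$ and any fixed ordering of the vertices, nonlinear SOR converges locally to $x^*$. Every sequence of iterates converging to $x^*$ satisfies*

$$k\Big(\sum x_{ij}^k-\sum x_{ij}^*\Big)\to\frac{2-\omega}{\omega}\sum_\alpha\mu_\alpha t_\alpha^2.$$

*The scheme of Corollary 1 reaches accuracy $\epsilon$ within the number of sweeps (4.5).*

*Proof.* Since $b=0$, (2.1) and Lemma 1(iii) give $\Delta=\sum x_{ij}-\sum x_{ij}^*$. The space $\mathcal N$ is spanned by the indicator vectors $\chi_\alpha$ of the components. The matrix $M$ has no nonzero entries between different components, and

$$\chi_\alpha^TM\chi_\alpha=\frac{2-\omega}{2\omega}\sum_{i\in\alpha}H_{ii}=\frac{2-\omega}{\omega}\mu_\alpha.$$

So (3.6) is once more the optimality condition for (5.1). Theorem 1 and Corollary 1 now apply. ■
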